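# Exact Bounds on Ghost State for the Temporal Loop Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst's weakest precondition calculus verifies a loop against a temporal contract by composing induction hypotheses. Its well-founded measures see only the current state, so any further information about the past must be stored in ghost variables. We determine how much storage is required for loops with an atomic body, quantifier-free LTL annotations over arbitrary state predicates, and ordinal-valued measures. If a Büchi automaton with $N$ states and accepting transitions recognizes the violations of the guarantee, the worst case is exactly $\sum_{j<N} j!$ ghost values. If several annotations of the same loop may be conjoined, it is exactly the sum of the first $N$ Catalan numbers. This is less than $4^N$, whereas deterministic monitors can need $2^{\Omega(N\log N)}$ states. For guarantees with $n$ distinct subformulas, both variants need $2^{\Theta(n)}$ ghost bits in the worst case.

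## 1 Introduction

Users of auto-active verifiers supply two kinds of help. They annotate loops with invariants and measures, and they add ghost variables that record what the program has forgotten. Both count towards the cost of a proof.

Ernst [10] extends this style of verification to linear temporal logic (LTL). A loop is annotated with a generalization of its contract and with a composition of hypotheses, which come from well-founded measures and from the operators $\Diamond$ and $\Box$. No automaton for the contract appears in the rule. The completeness argument, however, encodes the whole program as a formula, which plain LTL cannot do in general.

One way to stay within plain LTL is to run a deterministic automaton for the contract as ghost code. Starting from an $N$-state Büchi automaton, this takes $O((N!)^2)$ ghost values [20]. A proof has more resources than a monitor, since it can use arbitrary predicates on the program state and any number of measures. We ask how much of the monitor these resources can replace.

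The **contribution** of this paper is an exact answer. We also consider an extension of the calculus by *lemmas*, in which a loop is annotated several times and the results are conjoined. With $\mathrm{Cat}_j=\frac1{j+1}\binom{2j}{j}$, the worst cases are as follows.

| Size of the guarantee | One annotation | With lemmas |
|---|---|---|
| Negation has an $N$-state Büchi automaton with accepting transitions | exactly $\sum_{j=0}^{N-1} j!$ values | exactly $\sum_{j=0}^{N-1}\mathrm{Cat}_j$ values |
| $n$ distinct subformulas | $2^{\Theta(n)}$ bits | $2^{\Theta(n)}$ bits |

Lemmas thus reduce the ghost state from about $N\log_2N$ bits to at most $2N$ bits. No choice of predicates, measures or nesting of hypotheses improves on these numbers.

The **scope** of the results is the loop rule with the three hypotheses defined in [10], applied to the infinite runs of a loop whose body is one atomic action. Annotations are quantifier-free LTL formulas, and measures map states to ordinals. Ghost variables record history and do not predict the future. The upper bounds assume that all state predicates and all such measures are expressible, and the lower bounds hold even under this assumption.

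## 2 Preliminaries and Motivation

A *loop* is a program $\mathtt{iter}(A);\mathit{false}$, where the atomic action $A$ is a transition relation $\to$ on a set $S$ of states. A *trace* is a sequence $\sigma\in S^\omega$, and $\sigma^t$ is its suffix from position $t$. A *run* is a trace that follows $\to$, from any starting state.

A *formula* is a quantifier-free LTL formula whose atoms are subsets of $S$. Contracts have the form $\mathit{Init}\Rightarrow\gamma$ with $\mathit{Init}\subseteq S$. Temporal assumptions are included in the guarantee $\gamma$. The *label* of a state records which atoms of $\gamma$ it satisfies. A loop is *correct* if all its runs satisfy the contract.

Let $\iota$ be a formula, and let $\tau$ range over sets of traces. The basic hypotheses of [10] are

$$
\begin{aligned}
\mathcal M^\delta_\iota(\tau)&=\exists z.\ z=\delta\wedge\Box(\delta<z\wedge\tau\Rightarrow\iota),\\
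\mathcal I_{\Diamond\varphi\Rightarrow\psi}(\tau)&=\varphi\ \mathcal R^+\,(\tau\Rightarrow\psi),\\
\mathcal C_{\psi\Rightarrow\Box\varphi}(\tau)&=\neg\big(\varphi\ \mathcal W^+\,(\psi\wedge\tau)\big).
\end{aligned}
$$

Here the *measure* $\delta$ maps states to ordinals, and $z$ is constant over time. The binary operators satisfy

$$
\varphi\,\mathcal R^+\psi\equiv\varphi\vee\circ(\psi\wedge\varphi\,\mathcal R^+\psi),\qquad
\varphi\,\mathcal W^+\psi\equiv\varphi\wedge\circ(\psi\vee\varphi\,\mathcal W^+\psi).
$$

We allow $\mathcal I$ and $\mathcal C$ whenever their subscript is equivalent to $\iota$. We call them *timers*, with *event* $\varphi$ and $\neg\varphi$ respectively. The event of a timer occurs on every trace that violates $\iota$. Conversely, every $\varphi$ with $\neg\iota\models\Diamond\varphi$ is the event of the timer $\mathcal I_{\Diamond\varphi\Rightarrow\iota}$. Hypotheses are composed by

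$$(\mathcal H_1\triangleright\mathcal H_2)(\tau)=\mathcal H_1(\tau)\wedge\mathcal H_2(\tau\wedge\mathcal H_1(\tau)).$$

**Definition 1 (Proofs).** An *annotation* consists of a formula $\iota$ and a composition $\mathcal H=\mathcal H_1\triangleright\dots\triangleright\mathcal H_l$ of basic hypotheses for $\iota$. It is *valid* if, for all $\tau$ and $\sigma$,

$$\sigma_0\to\sigma_1,\quad \sigma^1\in\tau,\quad \sigma\models\mathcal H(\tau)\qquad\text{imply}\qquad\sigma\models\iota .$$

A *proof with lemmas* is a finite family of valid annotations whose formulas jointly entail the contract on all traces. A *direct proof* uses a single annotation.

Direct proofs are the applications of the loop rule of [10], whose exit condition is trivial for the continuation $\mathit{false}$. By the soundness of that rule, every run satisfies the formula of a valid annotation.

It helps to view a composition as a process that removes positions in stages. Put $\tau_0=\tau$ and $\tau_j=\tau_{j-1}\wedge\mathcal H_j(\tau_{j-1})$. For any bracketing, $\mathcal H(\tau)=\bigwedge_j\mathcal H_j(\tau_{j-1})$. Position $t$ of $\sigma$ *survives stage* $j$ if $\sigma^t\in\tau_j$. A position $u>t$ *undercuts* $t$ at stage $j$ if

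- $\mathcal H_j$ has a measure $\delta_j$, and $\delta_j(\sigma_u)<\delta_j(\sigma_t)$; or
- $\mathcal H_j$ is a timer whose event does not occur in $[t,u)$.

**Lemma 1 (Elimination).** *Suppose $\sigma^t\not\models\iota$. Then $\sigma^t\models\mathcal H_j(\tau_{j-1})$ iff no position $u$ with $\sigma^u\in\tau_{j-1}$ and $\sigma^u\not\models\iota$ undercuts $t$ at stage $j$.*

*Proof.* For a measure this is the definition. For a timer, let $e\ge t$ be the first occurrence of its event. By the unfolding laws, the hypothesis constrains exactly the positions $t<u\le e$. At these positions $\iota$ is equivalent to $\psi$ in the case of $\mathcal I$, and to $\neg\psi$ in the case of $\mathcal C$. ∎

**Definition 2 (Ghost State).** A *ghost variable* with a finite set $G$ of values has an initialization $\mathit{Init}\to G$ and an update function $S\times G\times S\to G$. It extends a loop to the state set $S\times G$, with the corresponding initial states and the same guarantee.

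Our Büchi automata read labels, have one initial state, and accept by taking accepting transitions infinitely often. Consider all correct loops for which $\neg\gamma$ is recognized by such an automaton with $N\ge1$ states. Let $\mathrm{dir}(N)$ be the least number of ghost values that always suffices for a direct proof. Define $\mathrm{lem}(N)$ in the same way for proofs with lemmas.

**Example 1 (The Comparison Loop).** The loop $U_N$ repeatedly replaces a tuple $x_1<\dots<x_N$ of natural numbers by an arbitrary such tuple, and reports how the two compare. Its states are the tuples $x$, which are initial, and the pairs $(x,y)$ of tuples. Its transitions are

$$x\ \to\ (x,y)\ \to\ y.$$

The label of $(x,y)$ gives the outcome of comparing $x_i$ with $y_j$, for all $i,j$. The label of $x$ is that of $(x,x)$.

Consider the automaton with states $1,\dots,N$ and initial state $N$. On the label of $(x,y)$, it can go from $i$ to $j$ if $x_i\ge y_j$. This transition is accepting if $x_i>y_j$. The guarantee says that the automaton does not accept. The loop is correct because $\mathbb N$ is well-founded.

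This guarantee is expressible in LTL. For each nonempty word $w$ there are monotone maps $f_w,a_w$ on $\{0,\dots,N\}$, fixing $0$, with the following property. The automaton can go from $i$ to $j$ on $w$ iff $j\le f_w(i)$, and it can do so through an accepting transition iff $j\le a_w(i)$. Monotonicity gives $f_w^N=f_w^{N+1}$, and

$$f_{w^k}=f_w^k,\qquad a_{w^k}=\max_{p+q=k-1}f_w^p\circ a_w\circ f_w^q .$$

Hence $w^{2N+1}$ and $w^{2N+2}$ have the same maps. The language is therefore recognized by a finite aperiodic monoid, and every such language is LTL-definable [8]. ■

**Example 2 (Why Measures Need Help).** Take $N=2$ and no ghost variable. For any finite set of predicates, Ramsey's theorem gives $a<b<c$ such that the tuples $(a,b)$ and $(b,c)$ satisfy the same predicates. The loop can move *down* from $(b,c)$ to $(a,b)$ and *up* again. A measure that never rises on these moves is constant on them.

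Now repeat the labels of *down, up, down* forever. In each period the automaton can follow $b$ from the first coordinate to the second, and then drop to the first. It therefore accepts. Neither the predicates nor such a measure can rule out this spurious counterexample. ■

## 3 Constructing Proofs

A *coloring* is a map from $S$ to a finite set. A trace is *plausible* if each two consecutive colors in it are those of some transition. Suppose these pairs of colors have *priorities* in $\mathbb N$. A plausible trace is *even* if the least priority that occurs infinitely often is even.

**Lemma 2 (Parity Annotations).** *If all runs are even, there is a valid annotation whose formula $\iota$ says that the trace is plausible and even.*

*Proof.* Let the priorities be at most $2k$, and give all other pairs of colors the priority $-1$. Write $\mathit{pr}$ for the priority of the first two states of a trace. Conditions on $\mathit{pr}$ are formulas, and hence so is $\iota$.

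For $1\le j\le k$, relate $s$ to $s'$ if some path from $s$ to $s'$ has least priority $2j-1$. This relation has no infinite chain. Let $\delta_j$ be its ordinal rank function. Transitions of priority at least $2j-1$ do not increase $\delta_j$, and those of priority $2j-1$ decrease it.

For $0\le j\le k$, let $\varphi_j=(\mathit{pr}<2j)\vee\Box(\mathit{pr}>2j)$. A trace on which $\varphi_j$ never holds satisfies $\iota$, so $\varphi_j$ is the event of a timer $\mathcal T_j$. Take

$$\mathcal H=\mathcal T_0\triangleright\mathcal M^{\delta_1}_\iota\triangleright\mathcal T_1\triangleright\dots\triangleright\mathcal M^{\delta_k}_\iota\triangleright\mathcal T_k .$$

Suppose $\sigma$ and $\tau$ refute validity, and let $p\ge0$ be the priority of $\sigma_0\to\sigma_1$. Both $\sigma$ and $\sigma^1$ violate $\iota$. By Lemma 1, position 1 cannot undercut position 0 at any stage that it reaches. We show by induction that it reaches $\mathcal T_j$ and that $p\ge2j$. This holds for $j=0$.

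Since 1 does not undercut 0 at $\mathcal T_j$, the event $\varphi_j$ holds at 0. As $p\ge 2j$, we get $\sigma\models\Box(\mathit{pr}>2j)$. For $j=k$ this is a contradiction. For $j<k$, it shows that $\varphi_j$ holds at 1, so 1 survives, and that $p\ge2j+1$.

Since 1 does not undercut 0 at the next stage either, $\delta_{j+1}(\sigma_1)=\delta_{j+1}(\sigma_0)$. Hence $p\ge2j+2$. Any position that undercuts 1 at this stage also undercuts 0, so 1 survives again. ∎

Fix a correct loop and an $N$-state automaton for $\neg\gamma$. In their product, $(s,q)$ steps to $(s',q')$ if $s\to s'$ and $q$ goes to $q'$ on the label of $s$. No path in the reachable part has infinitely many accepting edges. As in the preceding proof, this part has an ordinal rank $r(s,q)$ that never increases along edges and decreases along accepting ones.

For each $s$, choose ordinals $r_1(s)<\dots<r_N(s)$ that include all defined values $r(s,q)$. Say that $q$ has *level* $i$ at $s$ if $r(s,q)=r_i(s)$. Color $s$ by its label and its partial assignment of levels.

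For a transition $s\to s'$ and $0\le i\le N$, let $h(i)$ be the highest level at $s'$ of a successor of an automaton state of level at most $i$ at $s$. Put $h(i)=0$ if there is no such successor. Level $i\ge1$ is *marked* if $h(i)=h(i-1)$, or if an accepting transition leads from a level at most $i$ to level $h(i)$. The map $h$ is monotone. Both $h$ and the marks depend only on the colors of $s$ and $s'$.

A plausible trace thus determines maps $h_0,h_1,\dots$. A *thread* is an infinite sequence $(i_t)_{t\ge t_0}$ of nonzero levels with $i_{t+1}=h_t(i_t)$. It is *bad* if it is marked infinitely often.

**Lemma 3 (Threads).** *No run has a bad thread. Every plausible trace that starts in $\mathit{Init}$ and violates $\gamma$ has a thread that starts at level $N$ at time 0, and a bad thread that lies at or below this thread.*

*Proof.* If $s\to s'$ and $h(i)>0$, then $r_{h(i)}(s')\le r_i(s)$, and the inequality is strict when $i$ is marked. This proves the first claim.

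For the second, take an accepting run of the automaton. By plausibility its states have levels $\ell_t\ge1$, and $\ell_{t+1}\le h_t(\ell_t)$. By monotonicity, the thread $\theta^t$ that starts at level $\ell_t$ at time $t$ exists, and $\theta^{t+1}$ lies at or below $\theta^t$. The thread that starts at $N$ at time 0 lies at or above all of them.

Threads that meet coincide from then on, so there are at most $N$ threads up to eventual equality. Since the $\theta^t$ are ordered, there is a $t_0$ such that all $\theta^t$ with $t\ge t_0$ eventually meet $\theta=\theta^{t_0}$.

Consider an accepting transition at a time $t\ge t_0$. If $\ell_{t+1}=\theta_{t+1}$, then $\theta$ is marked at $t$. Otherwise $\theta^{t+1}$ starts strictly below $\theta$ and joins it in some later step $u$. Then $h_u(\theta_u-1)=h_u(\theta_u)$, so $\theta$ is marked at $u$. Hence $\theta$ is bad. ∎

The state predicates supply the order of the levels. The ghost variable only has to give threads names that eventually stop changing.

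**Theorem 1 (Upper Bounds).** *$\mathrm{dir}(N)\le\sum_{j<N}j!$ and $\mathrm{lem}(N)\le\sum_{j<N}\mathrm{Cat}_j$.*

*Proof.* In both constructions we add the ghost value to the color. Its update depends only on colors, so plausible traces obey the update rule.

*Direct proofs.* A ghost value is a list that enumerates $\{1,\dots,i\}$ and begins with $i$, for some $1\le i\le N$. There are $\sum_{j<N}j!$ such lists. The initial list is $(N,\dots,1)$. To update a list, apply $h$ to every entry. Delete zeros and repetitions, keeping first occurrences. Then append the missing members of $\{1,\dots,\max(h(i),1)\}$ in increasing order.

A thread that is in the list stays in it. The bad thread of Lemma 3 is in the list, because the first entry follows the thread that starts at $N$.

Let $d$ be the first place in the list whose entry is deleted or marked. Give the step priority $2d$ if this entry is deleted, and $2d+1$ otherwise. If there is no such place, use $2N+2$.

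If the least recurring priority is $2d+1$, then eventually no entry up to place $d$ is deleted, and place $d$ carries a bad thread. Hence all runs are even.

Conversely, the place of a thread in the list never increases. It decreases whenever an entry at or before that place is deleted. A bad thread in the list therefore settles at some place $d$, after which no even priority up to $2d$ occurs. Priorities up to $2d+1$ still recur, so the trace is not even. By Lemma 3, the annotation from Lemma 2 is a direct proof.

*Proofs with lemmas.* A ghost value is now a binary search tree on $\{1,\dots,i\}$ with root $i$. There are $\sum_{j<N}\mathrm{Cat}_j$ such trees. Start with any tree with root $N$. To update a tree, list it in preorder, update the list as above, and insert the result into an empty search tree.

The *address* of a node is the word of left and right turns that leads to it. We claim that if $h(j)>0$, the new address of $h(j)$ is a subsequence of the old address of $j$.

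In either tree, $a$ is a proper ancestor of $j$ iff $a\ne j$ and $a$ is listed first among the numbers between $a$ and $j$, inclusive. Let $a'$ be a proper ancestor of $h(j)$ in the new tree. It is listed before $h(j)$, so it was not appended. Let $a$ be its first preimage in the old list. Every $b$ between $a$ and $j$ has $h(b)$ between $a'$ and $h(j)$, so $b$ is not listed before $a$. Thus $a$ is a proper ancestor of $j$. The map $a'\mapsto a$ preserves the order of the lists and, by monotonicity, the direction of the turn. This proves the claim.

It follows that the address of every thread in the tree is eventually constant. For each address $w$ of length less than $N$, define a separate priority function. A step has priority 0 unless the old tree has a node $j$ at $w$ and the new tree has $h(j)$ at $w$. In that case it has priority 1 if $j$ is marked, and 2 otherwise.

A plausible trace fails to be even for $w$ exactly when $w$ eventually carries a bad thread. Lemma 2 therefore gives a valid annotation for each $w$. By Lemma 3, these annotations jointly entail the contract. ∎

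## 4 What Annotations Can Observe

For lower bounds we must account for all compositions of hypotheses. We cannot simply read a composition as a lexicographic order, because a distant position can remove position 1 before the stage at which 1 would undercut 0.

Given a coloring, a *lasso* is an ultimately periodic sequence of transitions $s_i\to s_i'$ in which $s_i'$ and $s_{i+1}$ have the same color. Its trace is $s_0s_1\cdots$. A set of transitions is *ranked* by an annotation if some measure changes on one of them, and the first such measure in the composition increases on none of them. Two facts are immediate:

- The union of two sets that are ranked by the same annotation is ranked by it.
- A union of cycles of $\to$ is never ranked.

**Lemma 4 (Abstraction).** *For each valid annotation with formula $\iota$ there is a coloring such that, in every lasso whose trace violates $\iota$, the transitions of the period are ranked.*

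*Proof.* Let $\chi_0$ record the atoms of $\iota$ and of all events. Write $s\sim_j u$ if all measures among $\mathcal H_1,\dots,\mathcal H_j$ agree on $s$ and $u$.

For a measure $\delta_j$, let $D_j(s)$ be the set of pairs $(c,\bowtie)$, with $c$ a $\chi_0$-color and ${\bowtie}\in\{<,\le\}$, such that

$$\delta_j(u)\bowtie\delta_j(s)\quad\text{for all }u\sim_{j-1}s\text{ with }\chi_0(u)=c.$$

Within a $\sim_{j-1}$-class, $D_j(s)$ grows monotonically with $\delta_j(s)$. Let $\chi_1$ record $\chi_0$ and all $D_j$. For $0\le j\le l$, let $E_j(s)$ be the set of pairs of $\chi_1$-colors of transitions inside the $\sim_j$-class of $s$. The required coloring records $\chi_1$ and all $E_j$.

*Step 1: Removing the stem.* Take a lasso that violates $\iota$. Then $s_0s_0's_2s_3\cdots$ also violates $\iota$. If its first proper suffix satisfied $\iota$, the singleton $\tau$ consisting of that suffix would refute validity, by Lemma 1. By induction, all suffixes of the trace violate $\iota$.

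We may therefore assume that the lasso is periodic, and we index it by $\mathbb Z$. Every event occurs in every period. Some $\chi_0$-color in the period contains at least two states, since otherwise the trace would be a run that violates $\iota$.

*Step 2: A test.* We define nonempty periodic sets $\mathbb Z=P_0\supseteq\dots\supseteq P_l$, and write $n_j(i)$ for the least element of $P_j$ above $i$. For a measure, put $P_j=P_{j-1}$. For a timer, keep those $i\in P_{j-1}$ for which its event occurs in $[i,n_{j-1}(i))$.

> **Claim.** Let $0\le j\le l$ and $i\in P_j$. For each $t\in\{n_0(i),\dots,n_j(i)\}$, let $u_t$ be a state with $\chi_0(u_t)=\chi_0(s_t)$. Suppose that $u_{i+1}=s_i'$ and that $u_{n_k(i)}\sim_k s_i$ for all $k\le j$. Then $j<l$. Moreover, if stage $j+1$ has a measure, then $\delta_{j+1}(u_{n_j(i)})\le\delta_{j+1}(s_i)$.

Shift the indices so that $i=0$, and put $t_k=n_k(0)$. Choose a multiple $w>t_j$ of the period. Build a trace $\sigma$ with the $\chi_0$-colors of $s_0s_1\cdots$, with $\sigma_0=\sigma_w=s_0$ and $\sigma_{t_k}=u_{t_k}$. Using the color that contains two states, make $\sigma$ not ultimately periodic. Its suffixes are then distinct, and all of them violate $\iota$. Let $\tau$ consist of the suffixes at $0,t_0,\dots,t_j,w$. Note that $t_0=1$ and $\sigma_0\to\sigma_1$, so by validity position 0 cannot survive all stages.

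By induction on $k\le j$, the survivors of stage $k$ are exactly $0,t_k,\dots,t_j,w$. At a measure stage, all remaining states have the same measure, so nothing is removed. At a timer stage, all remaining positions lie in $P_{k-1}$, and those in $P_k$ see the event before the next remaining position. If $t_{k-1}\notin P_k$, the event does not occur in $[t_{k-1},t_k)$, so $t_k$ removes $t_{k-1}$.

Since 0 survives stage $j$, we have $j<l$. Suppose the claimed inequality fails. At stage $j+1$, position $w$ then removes $t_j$, while 0 survives. Afterwards only 0 and $w$ remain. They carry the same state, and every event occurs in $[0,w)$. So 0 survives all stages, a contradiction. This proves the claim.

*Step 3: The first nontrivial stage.* Let $j$ be maximal such that $P_j=\mathbb Z$ and $s_i\sim_j s_i'$ for all $i$. By the claim, $j<l$. If stage $j+1$ has a measure, then no transition of the lasso increases it, and by maximality one changes it. The period is then ranked, as required.

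Otherwise, stage $j+1$ is a timer and $P_{j+1}\ne\mathbb Z$. We derive a contradiction. The set $E_j$ is constant along the lasso. We can thus replace its transitions, periodically, by transitions with the same $\chi_1$-colors that all lie in one $\sim_j$-class. The claim still applies. Put

$$Z_k=\{s_i: i\in P_k\}\cup\{s_i': i,i+1\in P_k\}.$$

We show by induction that $Z_k$ lies in one $\sim_k$-class. This is clear for $k\le j+1$, and the induction step is trivial for timers.

Let stage $k>j+1$ have a measure. For $i\in P_k=P_{k-1}$, write $i^+=n_k(i)$. By the induction hypothesis, the claim applies with index $k-1$, with $u_{i+1}=s_i'$ and with $u_t=s_t$ for the other $t$. There are two cases.

- If $i^+=i+1$, we obtain $\delta_k(s_i')\le\delta_k(s_i)$. Hence $D_k(s_{i^+})=D_k(s_i')\subseteq D_k(s_i)$.
- If $i^+>i+1$, we may take as $u_{i^+}$ any $u\sim_{k-1}s_i$ of the right $\chi_0$-color. Hence $(\chi_0(s_{i^+}),\le)\in D_k(s_i)$. In particular $\delta_k(s_{i^+})\le\delta_k(s_i)$, and again $D_k(s_{i^+})\subseteq D_k(s_i)$.

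By periodicity, $D_k$ has a constant value $D$ on $Z_k$. The second case occurs for some $i$, because $P_k\ne\mathbb Z$. For $c=\chi_0(s_{i^+})$ we have $(c,\le)\in D$, whereas $(c,<)\notin D_k(s_{i^+})=D$. So at every state of $Z_k$, the value of $\delta_k$ equals the maximum of $\delta_k$ on color $c$ in their common $\sim_{k-1}$-class. This completes the induction.

The claim now applies with index $l$, which gives $l<l$. ∎

**Corollary 1 (Spurious Counterexamples).** *For every proof with lemmas there is a coloring with the following property. If a lasso starts in an initial state and violates $\gamma$, then its period is ranked by one of the annotations. In particular, the transitions of its period do not form a union of cycles.*

*Proof.* Take a common refinement of the colorings from Lemma 4. The trace of the lasso violates the contract, and hence the formula of some annotation. ∎

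## 5 Lower Bounds

We use Ramsey's theorem in the following form. For every finite coloring of the $r$-element subsets of an infinite set, there is an infinite subset whose $r$-element subsets all have one color.

### 5.1 The Comparison Loop

Extend $U_N$ by a ghost variable with $m$ values. Fix a proof and its coloring from Corollary 1. A *configuration* $(x,g)$ consists of a tuple and a ghost value. A *move* from $(x,g)$ to the tuple $y$ consists of the two transitions through $(x,y)$. Applying Ramsey's theorem for $r=N,\dots,2N$ gives an infinite $W\subseteq\mathbb N$ such that, for tuples over $W$:

- **(W1)** The color of $(x,g)$ depends only on $g$.
- **(W2)** The value $g$ and the label of $(x,y)$ determine the ghost value after the move. For each of its two transitions, they also determine which measures rise and which fall.

Fix a finite $V\subseteq W$ and a value $v\in V$, with at least $N$ elements of $V$ above $v$ and at least $2^N+N(2m+1)$ below it. Start from a tuple over $V$ that contains $v$. Call a configuration *anchored* if it is reached from there through tuples over $V$ that contain $v$. Along such a path, the automaton of Example 1 can follow $v$ and finally switch to any coordinate whose value is at most $v$.

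**Lemma 5 (Separation).** *Let $K$ be a set of anchored configurations that is strongly connected by moves within $K$. If all its tuples contain a value $a\le v$, then on $K$ the ghost value determines the coordinate of $a$.*

*Proof.* Suppose $(x,g),(y,g)\in K$ with $x_i=a=y_j$ and $i<j$. Let $\pi$ be a path in $K$ from $(x,g)$ to $(y,g)$, and let $\pi'$ be a path back. By (W1), an anchoring path to $(x,g)$ followed by $(\pi\pi'\pi)^\omega$ is a lasso. The transitions of its period are those of the cycle $\pi\pi'$.

The automaton can enter the period in state $i$ and follow $a$. In the last move of each period it goes to $i$ instead of $j$. This transition is accepting, because $y_i<a$. So the lasso violates $\gamma$, contrary to Corollary 1. ∎

Let $X$ be a set of tuples over $V$ that contain $v$. A nonempty set of anchored configurations is *$X$-closed* if its tuples lie in $X$ and it is closed under moves to tuples in $X$. For nonempty $X'\subseteq X$, every $X$-closed set has a strongly connected $X'$-closed subset. To find one, move into $X'$ and take a bottom component of the resulting finite graph.

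Choose a strongly connected $X$-closed set $K$, where $X$ consists of all tuples over $V$ that contain $v$. For $1\le i\le N$, let $K_i$ be the part of $K$ with $x_i=v$, and let $G_i$ be its set of ghost values. By Lemma 5, the sets $G_1,\dots,G_N$ are disjoint.

**Lemma 6 (Counting Trees).** *$|G_i|\ge\mathrm{Cat}_{i-1}$.*

*Proof.* A *pinning* $\Phi$ is an increasing partial map from $\{1,\dots,i\}$ to $V$ with $\Phi(i)=v$. Its *gaps* are the maximal intervals of unpinned coordinates below $i$. We require that a gap of length $d$ has at least $2^d-1$ available values. These are the elements of $V$ strictly between the adjacent pinned values, with no lower limit for a gap that contains coordinate 1. The set $X_\Phi$ of tuples over $V$ that agree with $\Phi$ is then nonempty.

We show that every $X_\Phi$-closed set uses at least $\prod_J\mathrm{Cat}_{|J|}$ ghost values, where $J$ ranges over the gaps. The proof is by induction on the total length of the gaps. If there are none, the bound is 1.

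Otherwise choose a gap $J$ of length $d$. Choose an available value $a$ with at least $2^{d-1}-1$ available values on each side. For each $j\in J$, adding $j\mapsto a$ gives a pinning $\Phi_j$. Take a strongly connected $\big(\bigcup_jX_{\Phi_j}\big)$-closed subset of the given set.

The part of this subset with $x_j=a$ is $X_{\Phi_j}$-closed. By Lemma 5, different parts use disjoint sets of ghost values. The bound follows from the induction hypothesis and

$$\sum_{e=0}^{d-1}\mathrm{Cat}_e\,\mathrm{Cat}_{d-1-e}=\mathrm{Cat}_d .$$

Finally, $K_i$ is $X_\Phi$-closed for the pinning $\Phi=\{i\mapsto v\}$. ∎

**Lemma 7 (Counting Permutations).** *If the proof is direct, then $|G_i|\ge(i-1)!$.*

*Proof.* For $j<i$, all moves that raise coordinate $j$ and fix the others report the same label, which we call $j^+$. Define $j^-$ likewise. By (W2), these labels act on ghost values as the letters of a deterministic automaton. Whether a closed walk in this automaton is ranked does not depend on the moves over $W$ that represent its edges.

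Choose $(x,g)\in K_i$ such that $x_1,\dots,x_{i-1}$ are the centers of disjoint blocks of $2m+1$ consecutive elements of $V$ below $v$. Let $G'$ be the set of ghost values reachable from $g$ by the letters $j^\pm$. Each of them is reachable by a word of length less than $m$, which can be executed within the blocks. Hence $G'\subseteq G_i$. Closed walks in $G'$ have two properties.

**(a)** *A closed walk that contains $j^-$ but not $j^+$ is ranked.* Represent its edges by moves over $W$. Precede them by an anchoring path to a configuration of $K_i$ with the right ghost value. By (W1), this gives a lasso. The automaton accepts it by switching to coordinate $j$ and staying there, so Corollary 1 applies.

**(b)** *A closed walk that contains both or neither of $j^+$ and $j^-$, for each $j$, is not ranked.* Suppose $j^+$ occurs $p_j$ times and $j^-$ occurs $q_j$ times. Start with coordinates that are sufficiently large and far apart. Let each $j^+$ advance coordinate $j$ by $q_j$ elements of $W$, and let each $j^-$ take it back by $p_j$ elements. This represents the walk by a cycle of the extended loop.

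Let $J\subseteq\{1,\dots,i-1\}$, and let $Y\subseteq G'$ be nonempty and closed under the letters $j^\pm$ with $j\in J$. We show $|Y|\ge|J|!$ by induction on $|J|$. The case $J=\emptyset$ is trivial.

For $j\in J$, let $Y_j\subseteq Y$ be a bottom component for all these letters except $j^+$. By induction, $|Y_j|\ge(|J|-1)!$. By (a), a closed walk through all edges of $Y_j$ is ranked. If $Y_j$ and $Y_k$ met for $j\ne k$, we could concatenate two such walks. The result would be ranked, since there is only one annotation. It would also contain both letters of every coordinate in $J$, contrary to (b). So the $Y_j$ are disjoint, which completes the induction.

The lemma is the case $Y=G'$ and $J=\{1,\dots,i-1\}$. ∎

**Theorem 2 (Exact Amount of Ghost State).** *For the loops and annotations of Section 2 and every $N\ge1$,*

$$\mathrm{dir}(N)=\sum_{j=0}^{N-1}j!\qquad\text{and}\qquad\mathrm{lem}(N)=\sum_{j=0}^{N-1}\mathrm{Cat}_j .$$

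*Both values are attained by $U_N$.*

*Proof.* Theorem 1 gives the upper bounds. The lower bounds follow from Lemmas 6 and 7, because the $G_i$ are disjoint. ∎

### 5.2 Short LTL Guarantees

Example 1 does not provide a small formula. We now give a guarantee with $O(n)$ subformulas that concerns one of $2^n$ counters. Which counter it concerns is determined only in the limit, and this forces the ghost variable to keep a bit for each of them.

**Example 3 (Parked Counters).** Let $J=\{0,\dots,2^n-1\}$. Below, $r\in J$, $X,Y\subseteq J$ and $x,y,z\in\mathbb N^J$, with $x_j<y_j$ for all $j$. Let $\mathit{sel}(X,x,y)$ be the vector with entries $y_j$ for $j\in X$ and $x_j$ otherwise. The initial states are the states $\mathit{get}(\emptyset,z)$, and there are transitions

$$
\begin{aligned}
\mathit{get}(\emptyset,z)&\to\mathit{req}(r,z),\\
\mathit{req}(r,z)&\to\mathit{put}(X,x,y)\qquad\text{if }\mathit{sel}(X,x,y)=z,\\
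\mathit{put}(\emptyset,x,y)&\to\mathit{get}(Y,\mathit{sel}(Y,x,y)).
\end{aligned}
$$

In addition, a *put* or *get* state with a nonempty set takes a step that removes the least element of the set. Such a state satisfies the atom $\mathit{put}$ or $\mathit{get}$, and displays that element in the bits $b_1,\dots,b_n$, most significant first. A *req* state satisfies $\mathit{req}$ and displays $r$. States with an empty set satisfy no atom.

A run thus consists of rounds $(r,X,Y)$. In a round, counter $z_j$ falls if $j\in X\setminus Y$, rises if $j\in Y\setminus X$, and otherwise keeps its value. Define

$$
\begin{aligned}
e_0&=\mathit{true},\qquad e_k=e_{k-1}\wedge\big(b_k\Leftrightarrow\Box\Diamond(\mathit{req}\wedge e_{k-1}\wedge b_k)\big),\\
\xi&=\circ\big(\neg\mathit{req}\ \mathcal U\ (\mathit{put}\wedge e_n)\big),\qquad
\eta=\circ\big(\neg\mathit{req}\ \mathcal U\ (\mathit{get}\wedge e_n)\big),\\
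\gamma_n&=\Box\Diamond(\mathit{req}\wedge\xi\wedge\neg\eta)\Rightarrow\Box\Diamond(\mathit{req}\wedge\eta\wedge\neg\xi).
\end{aligned}
$$

For a sequence of rounds, let $j^*$ be the largest index that is requested infinitely often. By induction, $e_k$ holds where the first $k$ displayed bits agree with those of $j^*$. So $\gamma_n$ says that if $j^*\in X\setminus Y$ in infinitely many rounds, then $j^*\in Y\setminus X$ in infinitely many rounds. The loop is correct, and $\gamma_n$ has $O(n)$ distinct subformulas. ■

**Theorem 3 (Ghost State for LTL).** *In the setting of Section 2, every correct loop whose guarantee has $n$ distinct subformulas has a direct proof with $2^{O(n)}$ ghost bits. Every proof of Example 3, even with lemmas, needs at least $2^{2^n}$ ghost values.*

*Proof.* A formula with $n$ distinct subformulas has a Büchi automaton with $2^{O(n)}$ states [22]. The upper bound therefore follows from Theorem 1.

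For the lower bound, suppose there is a proof with fewer than $2^{|J|}$ ghost values, and take its coloring from Corollary 1. Consider vectors with $x_0<y_0<x_1<y_1<\cdots$. By Ramsey's theorem, there is an infinite set of numbers over which the color of $(\mathit{put}(\emptyset,x,y),g)$, for such vectors, depends only on $g$. In this set choose

$$a_0^-<a_0<a_0^+<a_1^-<a_1<a_1^+<\cdots .$$

Let $\rho(r,X)$ be the round $(r,X,X)$ from $\mathit{get}(\emptyset,a)$ that uses $(x_j,y_j)=(a_j^-,a_j)$ for $j\in X$ and $(x_j,y_j)=(a_j,a_j^+)$ otherwise. It returns to $\mathit{get}(\emptyset,a)$, so these rounds act on the ghost values at that state.

Among the ghost values reachable from the initial one, choose sets $B_{2^n-1}\supseteq\dots\supseteq B_0$, where $B_j$ is a bottom component for the rounds with $r\le j$. Fix $g\in B_0$. There are sets $X\ne Y$ such that $\rho(0,X)$ and $\rho(0,Y)$, started with $g$, have the same ghost value at their states $\mathit{put}(\emptyset,\cdot,\cdot)$. These two extended states have the same color. By symmetry, assume that there is some $j\in X\setminus Y$.

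There are three cycles through $(\mathit{get}(\emptyset,a),g)$:

- $\pi_X$ and $\pi_Y$ begin with $\rho(0,X)$ and $\rho(0,Y)$ respectively, and request only 0. They exist because $g\in B_0$.
- $\pi$ begins with $\rho(j,\emptyset)$ and requests only indices up to $j$. It exists because $g\in B_j$.

Let $\zeta$ follow $\pi_X$ up to its first state $\mathit{put}(\emptyset,\cdot,\cdot)$, and then follow $\pi_Y$ from its first such state. A path to $(\mathit{get}(\emptyset,a),g)$ followed by $(\pi_X\,\pi_Y\,\pi\,\zeta)^\omega$ is a lasso. The transitions of its period are those of the three cycles.

In this lasso $j^*=j$. Each period has one round $(0,X,Y)$, and in all other rounds the two sets are equal. So the lasso violates $\gamma_n$, contrary to Corollary 1. ∎

## 6 Related Work

The loop rule, the three hypotheses and their composition are due to Ernst [10]. We are not aware of published bounds on the ghost state that this rule needs.

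Ranks on the product of a program with an automaton, as used in Section 3, go back to Alpern and Schneider [2] and Vardi [21]. The measures in Lemma 2 are progress measures in the style of Klarlund and Kozen [14] and Jurdziński [12]. Kesten and Pnueli [13] obtain a complete method for LTL by augmenting the program before abstracting it. Lotan et al. [17] reduce temporal verification to termination by means of timers, a name that we have borrowed. Their timers are prophecy variables [1] that a ranking may read, so our lower bounds do not apply to their method.

The closest quantitative results concern deterministic monitors. From an $N$-state Büchi automaton, Schewe [20] constructs parity automata with $O((N!)^2)$ states and transition-based Rabin automata with $O((1.65N)^N)$ states. Determinization needs $2^{\Omega(N\log N)}$ states [16], and Colcombet and Zdanowski [7] show that the Rabin construction is optimal. Those lower bounds do not transfer to proofs, which can consult the program state. Indeed, Theorem 2 shows that a proof with lemmas never needs more than $4^N$ ghost values.

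Our constructions adapt several ideas from this area. The list in Theorem 1 is a form of appearance record [11], with priorities as in Piterman's construction [18]. Naming nodes by their addresses follows Schewe's version [20] of Safra's trees [19]. The passage from lists to search trees is that of Vuillemin's Cartesian trees [23]. The induction over disjoint components in Lemma 7 is the argument that Casares, Colcombet and Fijalkow [6] use for Zielonka trees, and it is related to the factorial memory bound for Streett games [9].

The comparison loop is modeled on size-change termination [15]. Splitting states by the order of their variables is the full elaboration of Ben-Amram [3]. Ben-Amram and Lee [5] bound the size of ranking functions for size-change systems, and Ben-Amram and Genaim [4] study the dimension of lexicographic rankings. These results concern the complexity of the measures, which we leave unrestricted.

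## 7 Conclusion

We have determined the worst-case ghost state of the temporal loop rule for atomic loop bodies, plain LTL annotations and ordinal-valued measures. A direct proof must be able to store a permutation, while a proof with lemmas needs only a binary tree. This is a concrete reason to let users annotate a loop more than once. Even then, guarantees with $O(n)$ distinct subformulas can require $2^n$ ghost bits.

Any further saving must come from outside this setting, for example from prophecy, quantified temporal annotations or program transformations. We leave open whether measures into well-founded partial orders change the bounds, since Lemma 4 uses the linearity of the ordinals.

## References

1. M. Abadi, L. Lamport. The existence of refinement mappings. *Theoretical Computer Science* 82(2), 1991.
2. B. Alpern, F. B. Schneider. Verifying temporal properties without temporal logic. *ACM TOPLAS* 11(1), 1989.
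3. A. M. Ben-Amram. Size-change termination, monotonicity constraints and ranking functions. *Logical Methods in Computer Science* 6(3), 2010.
4. A. M. Ben-Amram, S. Genaim. Complexity of Bradley-Manna-Sipma lexicographic ranking functions. CAV 2015. arXiv:1504.05018.
5. A. M. Ben-Amram, C. S. Lee. Ranking functions for size-change termination II. *Logical Methods in Computer Science* 5(2), 2009. arXiv:0903.4382.
6. A. Casares, T. Colcombet, N. Fijalkow. Optimal transformations of games and automata using Muller conditions. ICALP 2021.
7. T. Colcombet, K. Zdanowski. A tight lower bound for determinization of transition labeled Büchi automata. ICALP 2009.
8. V. Diekert, P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*, Amsterdam University Press, 2008.
9. S. Dziembowski, M. Jurdziński, I. Walukiewicz. How much memory is needed to win infinite games? LICS 1997.
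10. G. Ernst. Weakest precondition rules for programs with linear temporal specifications. arXiv preprint, 2026.
11. Y. Gurevich, L. Harrington. Trees, automata, and games. STOC 1982.
12. M. Jurdziński. Small progress measures for solving parity games. STACS 2000.
13. Y. Kesten, A. Pnueli. Verification by augmented finitary abstraction. *Information and Computation* 163(1), 2000.
14. N. Klarlund, D. Kozen. Rabin measures and their applications to fairness and automata theory. LICS 1991.
15. C. S. Lee, N. D. Jones, A. M. Ben-Amram. The size-change principle for program termination. POPL 2001.
16. C. Löding. Optimal bounds for transformations of ω-automata. FSTTCS 1999.
17. R. Lotan, N. Elad, O. Padon, S. Shoham. Verifying first-order temporal properties of infinite-state systems via timers and rankings. arXiv:2601.13325, 2026.
18. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.
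19. S. Safra. On the complexity of ω-automata. FOCS 1988.
20. S. Schewe. Tighter bounds for the determinisation of Büchi automata. FoSSaCS 2009.
21. M. Y. Vardi. Verification of concurrent programs: the automata-theoretic framework. *Annals of Pure and Applied Logic* 51, 1991.
22. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Information and Computation* 115(1), 1994.
23. J. Vuillemin. A unifying look at data structures. *Communications of the ACM* 23(4), 1980.
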